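# Gaussian asymptotics for the quadratic empirical process of a log-concave measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that if $X_1,\dots,X_N$ are independent copies of an isotropic, log-concave vector in $\mathbb R^n$ and $T\subset\mathbb R^n$ has Euclidean radius $1$, then
$$\Bigg|\,\mathbb E\sup_{t\in T}\Big|\frac1N\sum_{i=1}^N\langle X_i,t\rangle^2-|t|^2\Big|-\frac{\mathbb E\sup_{t\in T}|\langle Wt,t\rangle|}{\sqrt N}\Bigg|\le C\Bigg(\sqrt{\frac{\log (en)}N}+\Big(\frac kN\Big)^{\frac12+c}+\frac{\Lambda^2}N\Bigg).$$
Here $C,c>0$ are absolute constants, $W$ is a GOE matrix, $k=\ell^2+\log(en)$, $\ell$ is the Gaussian width of $T$, and $\Lambda$ is the largest width of $T$ with respect to a normalized linear combination of copies of $X_1$. If $T$ lies in the sphere, or is convex and symmetric, the ratio of the two terms on the left tends to $1$ when $\ell^2\gg\log(en)$ and $\sqrt N\ell\gg\Lambda^2$. Neither condition can be dropped. The full form of the estimate also contains the bound of Mendelson and Paouris for unconditional measures.

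## 1. Introduction

The aim of this article is to identify the leading term, with its exact constant, of the quadratic empirical process generated by a log-concave measure.

**Definition 1.1.** A probability measure $\mu$ on $\mathbb R^n$ is isotropic and log-concave if it has mean zero, identity covariance and a log-concave density. No symmetry is assumed. Let $X,X_1,X_2,\dots$ be independent with law $\mu$, and let $G$ be a standard Gaussian vector. For a bounded $T\subset\mathbb R^n$, put $\|x\|_T=\sup_{t\in T}|\langle x,t\rangle|$ and
$$d_2(T)=\sup_{t\in T}|t|,\qquad \ell(T)=\mathbb E\|G\|_T,\qquad \Lambda(T)=\sup_{a}\mathbb E\Big\|\sum_ia_iX_i\Big\|_T,$$
where $a$ ranges over finite sequences with $\sum a_i^2\le1$.

We abbreviate these to $d,\ell,\Lambda$, assume that $d>0$, and set $k=(\ell/d)^2+\log(en)$. For a symmetric matrix $A$, let $[A]_T=\sup_{t\in T}|\langle At,t\rangle|$. The object of study is
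$$Q_N(T)=\sup_{t\in T}\Big|\frac1N\sum_{i=1}^N\langle X_i,t\rangle^2-|t|^2\Big|=\frac{[S_N]_T}N,\qquad S_N=\sum_{i=1}^N(X_i\otimes X_i-I).$$

Let $W_\mu$ be the centered Gaussian symmetric matrix with the covariance of $X\otimes X$. For the standard Gaussian measure this is the GOE matrix $W$, normalized by $\mathbb E(\operatorname{tr}WA)^2=2\|A\|_{HS}^2$. When $\mu$ and $T$ are fixed, $\sqrt N\,\mathbb EQ_N(T)\to\mathbb E[W_\mu]_T$ by the central limit theorem.

**Question 1.2.** Does this limit describe $Q_N(T)$ when $N$ is large only compared with the complexity of $T$, and possibly much smaller than $n$? When is the answer independent of $\mu$?

Estimates up to constants are known for subgaussian measures [16] and, in the log-concave case, for the sphere [1] and for sparse vectors [2]. For general sets, Mendelson and Paouris proved the following. Let $E(T)=\mathbb E\|Z\|_T$, where $Z$ has independent symmetric exponential coordinates of variance $1$.

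**Theorem 1.3** ([17, Theorem 1.8], [18]). *If $\mu$ is isotropic, log-concave and unconditional, and $T$ is symmetric, then*
$$\mathbb EQ_N(T)\le C\Big(d\,\frac{E(T)}{\sqrt N}+\frac{E(T)^2}N\Big).$$

Exact constants are available in more special situations. For Gaussian measures they follow from comparison inequalities [12, 13]. For log-concave measures they are known for extreme eigenvalues, that is, for $T=S^{n-1}$ [3, 6, 8]. Oymak and Tropp [20] treat restricted singular values when the entries are independent, with an error measured against the size of the matrix. The closest result for arbitrary $T$ and $\mu$ is due to Brazitikos [5] and concerns the *linear* process: $\mathbb E\|N^{-1/2}\sum_{i\le N} X_i\|_T=(1+o(1))\ell$ when $N\gg\log(en)$. That theorem requires conditionally log-concave summands, and $X\otimes X$ is not of this kind.

Our main results answer Question 1.2.

**Theorem 1.4.** *There is an absolute constant $C$ such that, for every isotropic, log-concave $\mu$, every bounded $T$ and every $N$,*
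$$\Big|\mathbb EQ_N(T)-\frac{\mathbb E[W_\mu]_T}{\sqrt N}\Big|\le C\Big(\frac d{\sqrt N}\min\Big\{d\sqrt k\Big(\frac kN\Big)^{1/200},\ \Lambda\Big\}+\frac{\Lambda^2}N\Big).$$
*Moreover, for $p\ge2$, $\ \|Q_N(T)-\mathbb EQ_N(T)\|_{L_p}\le Cpd\big(d/\sqrt N+(\Lambda+pd)/N\big)$.*

**Theorem 1.5.** *For every isotropic, log-concave $\mu$ there is a coupling of $W_\mu$ and $W$ for which the operator norm satisfies $\mathbb E\|W_\mu-W\|\le C\sqrt{\log(en)}$. In particular,*
$$\big|\mathbb E[W_\mu]_T-\mathbb E[W]_T\big|\le Cd^2\sqrt{\log(en)}.$$

If $\mu$ is unconditional, so is the law of $\sum a_iX_i$, and Latała's theorem [15] gives $\Lambda\le CE(T)$. Since $\mathbb E[W_\mu]_T\le Cd\ell\le Cd\Lambda$, the second entry in the minimum recovers Theorem 1.3. The main point is the first entry, which leads to an asymptotic equality.

**Corollary 1.6.** *Consider a sequence of triples $(\mu,T,N)$, with $\mu$ isotropic and log-concave, for which*
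$$\frac{\ell}{d\sqrt{\log(en)}}\to\infty\qquad\text{and}\qquad\frac{\Lambda^2}{d\ell\sqrt N}\to0.\tag{1.1}$$
*Then $\mathbb EQ_N(T)\le(2+o(1))\,d\ell/\sqrt N$. If, in addition, each $T$ is a subset of the sphere or is convex and symmetric, then*
$$\frac{\sqrt N\,Q_N(T)}{\mathbb E[W]_T}\longrightarrow1\quad\text{in }L_2 .$$

One always has $\ell\le\Lambda\le C\sqrt{\log(en)}\,\ell$ (see Corollary 4.2). The second condition in (1.1) therefore holds whenever $N\gg(\ell/d)^2\log^2(en)$. Section 5.3 shows that both conditions are needed. We claim no exact constant when $N$ is comparable to $k$, and the exponent $1/200$ has not been optimized.

One ingredient is a version of [17, Theorem 1.9] without unconditionality.

**Theorem 1.7.** *Let $\mu$ be isotropic and log-concave, and let $V\subset\mathbb R^n$ be bounded. There is a random variable $\Theta_V\ge0$, with $\|\Theta_V\|_{L_p}\le C(\Lambda(V)+p\,d_2(V))$ for $p\ge1$, such that for every $t\in V$ and every nonempty $I\subset\{1,\dots,N\}$,*
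$$\Big(\sum_{i\in I}\langle X_i,t\rangle^2\Big)^{1/2}\le\Theta_V+Cd_2(V)\,\phi(|I|),\qquad \phi(m)=\sqrt m\log(e^2N/m).$$

We end the introduction with two applications of Corollary 1.6.

First, let $\widehat\Sigma$ be the empirical second moment matrix of $N$ independent copies of a centered log-concave vector in $\mathbb R^n$ with covariance $\Sigma$. Put $r=\operatorname{tr}\Sigma/\|\Sigma\|$. For $T=\Sigma^{1/2}B_2^n$ one has $\Lambda^2\le\operatorname{tr}\Sigma\le C\ell^2$. Hence, if $r\gg\log(en)$ and $N\gg r$, then in probability
$$\|\widehat\Sigma-\Sigma\|=(1+o(1))\,N^{-1/2}\,\mathbb E\|\Sigma^{1/2}W\Sigma^{1/2}\|.$$

Second, let $T$ be the set of $s$-sparse unit vectors, so that $Q_N(T)$ is the restricted isometry constant. Here $\ell^2$ is of order $s\log(en/s)$, and the exponential tails of the coordinates give $\Lambda\le C\sqrt s\log(en/s)$. Thus, if $s\to\infty$ and $N\gg s\log^3(en/s)$, all matrices with i.i.d. isotropic, log-concave rows have asymptotically the same restricted isometry constant.

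## 2. Preliminaries

The letters $c,C,c_1,C_0,\dots$ denote absolute constants, and the constants in $O(\cdot)$ are absolute as well. Put $\lambda=\sqrt{\log(en)}$, $z_t=\langle X,t\rangle$ and $z_{i,t}=\langle X_i,t\rangle$. By the central limit theorem, $\Lambda\ge\ell\ge\sqrt{2/\pi}\,d$.

We use the Kannan–Lovász–Simonovits inequality, proved in [4, Theorem 1.1] on the basis of a criterion of Song and Zhang. It states that if $Y$ is log-concave and $\operatorname{Cov}Y\le b^2I$, then for every locally Lipschitz $F$,
$$\operatorname{Var}F(Y)\le Cb^2\,\mathbb E|\nabla F(Y)|^2 .$$
This inequality tensorizes and has the following standard consequences (see [19] for the first two):
$$\|F(Y)-\mathbb EF(Y)\|_{L_p}\le Cbp\,\big\||\nabla F(Y)|\big\|_{L_p}\ \ (p\ge2),\qquad \|F(Y)-\mathbb EF(Y)\|_{\psi_1}\le Cb\operatorname{Lip}F.\tag{2.1}$$
For centered $Y$, symmetric $A$ and any $\chi\in L_2$,
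$$\operatorname{Var}\langle AY,Y\rangle\le Cb^4\|A\|_{HS}^2,\qquad\big\|\mathbb E\,(\chi-\mathbb E\chi)\,Y\otimes Y\big\|_{HS}\le Cb^2\|\chi\|_{L_2}.\tag{2.2}$$
The second estimate in (2.2) is the dual of the first.

If $F$ is $1$-Lipschitz, integrating one summand at a time shows that $F(X_1+\dots+X_m)$, once centered, has Laplace transform at most $e^{Cm}$ at a small absolute constant. Hence
$$Pr\Big(F\Big(\sum_{i\le m}X_i\Big)-\mathbb EF\Big(\sum_{i\le m}X_i\Big)>C(m+u)\Big)\le e^{-u}.\tag{2.3}$$

We also use symmetrization, the contraction principle, the Sudakov and Sudakov–Fernique inequalities, and the majorizing measures theorem [21].

**Lemma 2.1.** *One has $\mathbb E[W_\mu]_T\le Cd\ell$ and $\mathbb E[W]_T\le2d\ell+Cd^2$. If $T\subset S^{n-1}$, or if $T$ is convex and symmetric, then $\mathbb E[W]_T\ge cd\ell$.*

**Proof.** The first bound follows from (2.2), the estimate $\|t\otimes t-s\otimes s\|_{HS}\le2d|t-s|$, and the Sudakov–Fernique inequality on $T\cup\{0\}$. Next,
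$$\mathbb E(\langle Wt,t\rangle-\langle Ws,s\rangle)^2=2(|t|^2-|s|^2)^2+4(|t|^2|s|^2-\langle t,s\rangle^2).$$
The last term is at most $4d^2|t-s|^2$. Comparison with $2d\langle G,t\rangle+\sqrt2g|t|^2$, where $g$ is an independent standard Gaussian, gives $\mathbb E\sup_T\pm\langle Wt,t\rangle\le2d\ell+Cd^2$. Both suprema have variance at most $2d^4$, so the same bound holds for their maximum.

On the sphere, the displayed increment is at least $2\min_\pm|t\pm s|^2$. Symmetrizing an admissible sequence for this pseudometric and using the majorizing measures theorem gives $\ell\le C(\mathbb E[W]_T+1)\le C\,\mathbb E[W]_T$.

If $T$ is convex and symmetric, polarization gives $\|Wt_0\|_T\le2[W]_T$ for $t_0\in T$, and $\operatorname{Cov}(Wt_0)\ge|t_0|^2I$. ∎

## 3. Coordinate projections

The decomposition into dyadic blocks used below is in the spirit of [1]. Applying it to conditional expectations allows us to pay for $\Lambda$ only once.

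**Proof of Theorem 1.7.** Assume that $d_2(V)=1$. The function $\phi$ increases on $[1,N]$, so we may split $I$ according to signs and assume that $z_{i,t}>0$ on $I$. The negative case is identical.

Let $m=|I|$ and $r=\lfloor\log_2m\rfloor$. Let $(a_i)$ be the decreasing rearrangement of $(z_{i,t})_{i\in I}$, normalized in $\ell_2$. Then $\sum_{j\le r}2^ja_{2^j}^2\le2$. Round $2^{j/2}a_{2^j}$ up to a multiple $\alpha_j$ of $(r+1)^{-1/2}$. We have $|\alpha|\le3$, so there are at most $C^{r+1}\le(2m)^C$ possible vectors $\alpha$.

Let $I_j\subset I$ consist of the indices whose rank lies in $[2^j,2^{j+1})$. Its size $m_j\le2^j$ depends only on $m$ and $j$. Then
$$\Big(\sum_{i\in I}z_{i,t}^2\Big)^{1/2}\le\|U_r\|_V,\qquad\text{where } U_j=\sum_{l\le j}2^{-l/2}\alpha_l\sum_{i\in I_l}X_i .$$

Now fix $m$, $\alpha$ and disjoint sets $I_j$ of these sizes. Using new independent copies $X'_{l,i}$ of $X$, define
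$$F_j(x)=\mathbb E\Big\|x+\sum_{j<l\le r}2^{-l/2}\alpha_l\sum_{i\le m_l}X'_{l,i}\Big\|_V,\qquad D_j=F_j(U_j)-F_{j-1}(U_{j-1}),$$
with $U_{-1}=0$. Thus $\|U_r\|_V=F_{-1}(0)+\sum_{j=0}^r D_j$, and $F_{-1}(0)\le3\Lambda(V)$.

Given the earlier blocks, $D_j$ is a centered, $3\cdot2^{-j/2}$-Lipschitz function of $\sum_{i\in I_j}X_i$. It does not depend on the choice of the later blocks. Put $p_j=2^j\log(e^2N/2^j)$. There are at most $e^{Cp_j}$ choices of $I_0,\dots,I_j$. By (2.3) and a union bound over these choices and over $m,\alpha,j$, with probability at least $1-e^{-u}$ we have simultaneously
$$D_j\le C2^{-j/2}\big(p_j+\log(2m)+u\big).$$
Summing over $j\le r$ gives $\|U_r\|_V\le3\Lambda(V)+C(\phi(m)+u)$. Take $\Theta_V$ to be the least nonnegative number for which the conclusion holds. ∎

**Corollary 3.1.** *There is $c_1>0$ such that, if $d_2(V)\le\rho$ and $L\ge1$, then*
$$\sup_{t,t'\in V}\sum_{i\le N}z_{i,t'}^2\mathbf 1_{\{|z_{i,t}|>L\rho\}}\le C\big(\Theta_V^2+\rho^2Ne^{-c_1L}\big).$$

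**Proof.** Let $m\ge1$ be the number of indices with $|z_{i,t}|>L\rho$. By Theorem 1.7, $\sqrt mL\rho\le\Theta_V+C_2\rho\phi(m)$. If $C_2\phi(m)\le\sqrt mL/2$, it follows that $C_2\rho\phi(m)\le\Theta_V$. Otherwise $m/(e^2N)\le e^{-L/2C_2}$, and so $\phi(m)^2\le CNe^{-L/4C_2}$. Now apply Theorem 1.7 to $t'$ on the same set of indices. ∎

Linear functionals are $\psi_1$. After decreasing $c_1$, we may therefore also assume that for $t,t'\in B_2^n$ and $L\ge0$,
$$Pr(|z_t|>L)\le Ce^{-2c_1L},\qquad\mathbb E(z_{t'}^2+z_{t'}^4)\mathbf 1_{\{|z_t|>L\}}\le Ce^{-c_1L}.\tag{3.1}$$

The next estimate provides the second entry in the minimum in Theorem 1.4. As in [18], it combines chaining with control of the large coordinates.

**Proposition 3.2.** $\ \mathbb E[S_N]_T\le C(d\sqrt N\Lambda+\Lambda^2)$.

**Proof.** Let $d=1$. By Theorem 1.7 we may assume that $N\ge\max\{1,\Lambda^2\}$. Put $n_j=Ne^{-c_1j}$, and let $j_0$ be the largest integer with $n_{j_0}\ge\max\{1,\Lambda^2\}$. Write
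$$z^2=\sum_{j=0}^{j_0}\varphi_j(z)+\big(z^2-(j_0+1)^2\big)_+,\qquad\varphi_j(z)=\min\{z^2,(j+1)^2\}-\min\{z^2,j^2\}.$$
By Corollary 3.1 and (3.1), the last term contributes at most $C\Lambda^2$.

Fix $j\le j_0$ and let $H(t)=\sum_i(\varphi_j(z_{i,t})-\mathbb E\varphi_j(z_t))$. Observe that
$$|\varphi_j(z_t)-\varphi_j(z_s)|\le2(j+1)|z_{t-s}|\,\mathbf 1_{\{\max(|z_t|,|z_s|)>j\}}.\tag{3.2}$$
By the Cauchy–Schwarz inequality, the $q$-th moment of (3.2) is at most $q!\,(C(j+1)|t-s|)^qe^{-c_1j}$. Bernstein's inequality then gives, with probability at least $1-2e^{-u}$,
$$|H(t)-H(s)|\le C(j+1)|t-s|(\sqrt{n_ju}+u).$$

By the majorizing measures theorem there are maps $\pi_l:T\to T\cup\{0\}$, taking at most $2^{2^l}$ values, with $\pi_0=0$ and $\sum_l2^{l/2}|t-\pi_lt|\le C\ell$. Let $r$ be maximal with $2^r\le n_j$. Chaining up to level $r$ gives
$$\mathbb E\sup_T|H(\pi_rt)|\le C(j+1)\sqrt{n_j}\,\ell .$$

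The set $V=\{t-\pi_rt:t\in T\}$ has radius at most $C\ell/\sqrt{n_j}$, and $\Lambda(V)\le2\Lambda$. Let $I$ be the set of indices for which the indicator in (3.2), with $s=\pi_rt$, equals $1$. By Corollary 3.1, $|I|\le\omega n_j$, where $\omega=C(1+\Theta_T^2/\Lambda^2)$. Hence $\phi(|I|)\le C(j+1)\sqrt{\omega n_j}$, and Theorem 1.7 yields
$$\sum_{i\in I}|z_{i,t-\pi_rt}|\le C\omega\sqrt{n_j}\,\big(\Theta_V+(j+1)\ell\big).$$
The centering terms in $H(t)-H(\pi_rt)$ contribute at most $C(j+1)\sqrt{n_j}\,\ell$. Therefore $\mathbb E\sup_T|H|\le C(j+1)^2\sqrt{n_j}\Lambda$, and it remains to sum over $j$. ∎

## 4. Gaussian smoothing

For a positive semidefinite matrix $R$, let $P_Rg(x)=\mathbb Eg(x+R^{1/2}G)$, and write $P_r=P_{rI}$.

Fix $\sigma>0$ and a finite set $V$ with $d_2(V)\le\delta$ and $\ell(V)\le w$. Let $f$ be the support function of a subset of $V$. Then $0\le P_rf-f\le\sqrt r\,w$, and
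$$\nabla^2P_rf(x)=r^{-1/2}\,\mathbb E\,G\otimes\nabla f(x+\sqrt rG).$$
Consequently, for $r\ge\sigma^2$, the function $g=P_rf$ is smooth and convex, and
$$|\nabla g|\le\delta,\qquad\operatorname{tr}\nabla^2g\le w/\sigma,\qquad\|\nabla^2g\|_{HS}\le\delta/\sigma.\tag{4.1}$$
The last estimate is Bessel's inequality. These properties are preserved by translations and averages. Differentiating along the segment from $R$ to $R'$ shows that they imply
$$|P_Rg-P_{R'}g|\le\sigma^{-1}\min\{w\|R-R'\|,\ \delta\|R-R'\|_{HS}\}.\tag{4.2}$$

For the rest of the section, put
$$\psi=\sigma^{-2}\int_{2\sigma^2}^{3\sigma^2}P_rf\,dr.\tag{4.3}$$
Thus $\psi=P_{\sigma^2}g$, where both $g$ and $\psi$ are convex and satisfy (4.1).

The first lemma compares a single log-concave increment with a Gaussian one. Its proof uses Eldan's stochastic localization [10]. The use of this process for comparing convex functions is due to Eldan and Lehec [11]; see also [5].

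**Lemma 4.1.** *Let $Y$ be centered and log-concave, with covariance $\Sigma\le b^2I$. If $\sigma\ge C_0b\lambda$, then for every $x$,*
$$|\mathbb E\psi(x+Y)-P_\Sigma\psi(x)|\le Cb^3\lambda w/\sigma^2 .$$
*In particular, $0\le\mathbb E\psi(x+Y)-\psi(x)\le Cb^2w/\sigma$.*

**Proof.** By scaling, let $b=1$. Put $\theta_u=uY+B'_u$, where $B'$ is an independent Brownian motion. Let $a_u$ and $A_u$ be the mean and covariance of $Y$ given $(\theta_v)_{v\le u}$, and let $\mathbb E_u$ be the corresponding conditional expectation. We use the following standard facts [10, 14]. The conditional law is log-concave, $A_u\le u^{-1}I$, and for a Brownian motion $B$,
$$d\theta_u=a_u\,du+dB_u,\qquad da_u=A_u\,dB_u,\qquad dA_u=\sum_jH_{j,u}\,dB_{j,u}-A_u^2\,du,$$
where $H_{j,u}=\mathbb E_u(Y-a_u)_j(Y-a_u)^{\otimes2}$.

For a unit vector $e$, (2.2) gives
$$\sum_j|H_{j,u}e|^2=\big\|\mathbb E_u\langle Y-a_u,e\rangle(Y-a_u)^{\otimes2}\big\|_{HS}^2\le C\|A_u\|^3 .$$
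Let $\tau=\inf\{u:\|A_u\|\ge2\}$, and let $M$ be the martingale part of $A$, stopped at $\tau$. The Hessian of $\operatorname{tr}\exp$ at $M$ in direction $H$ is at most $\operatorname{tr}(e^MH^2)$. Hence $e^{-Cq^2u}\operatorname{tr}e^{qM_u}$ is a supermartingale for every real $q$, and
$$Pr\Big(\sup_{v\le u}\|M_v\|\ge r\Big)\le2ne^{-cr^2/u}.$$

Let $u\le u_0=\sigma^{-2}$. On $\{\tau\le u\}$ we have $\|M_\tau\|\ge1$, so this event has probability at most $2e^{-c/2u}$ if $C_0$ is large. On its complement, $\|A_u-\Sigma\|\le\|M_u\|+4u$. Together with $\|A_u\|\le1/u$, this shows that
$$\mathbb E\|A_u-\Sigma\|^2\le Cu\lambda^2\qquad(u\le u_0).\tag{4.4}$$

Set $h_u=1-u/u_0$ and $Z_u=\sigma^2\theta_u+h_ua_u$. Then $Z_0=0$, the vector $Z_{u_0}$ has the law of $Y+\sigma G$, and
$$dZ_u=(\sigma^2I+h_uA_u)\,dB_u .$$
Let $R_u=\int_u^{u_0}(\sigma^4I+2\sigma^2h_v\Sigma)\,dv$, so that $R_0=\sigma^2I+\Sigma$. Itô's formula for $P_{R_u}g(x+Z_u)$ gives
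$$\mathbb E\psi(x+Y)-P_\Sigma\psi(x)=\frac12\int_0^{u_0}\mathbb E\operatorname{tr}\Big[\big(2\sigma^2h_u(A_u-\Sigma)+h_u^2A_u^2\big)\nabla^2P_{R_u}g(x+Z_u)\Big]du .$$
The Hessian is positive semidefinite and has trace at most $w/\sigma$. By (4.4), the right-hand side is $O(\lambda w/\sigma^2)$. The last assertion follows from (4.2) and Jensen's inequality. ∎

**Corollary 4.2** (cf. [5, 11]). $\ \mathbb E\|\sum_ia_iX_i\|_V\le C(|a|+\lambda\|a\|_\infty)\,\ell(V)$.

**Proof.** Take $f=\|\cdot\|_V$, $w=\ell(V)$ and $\sigma=C_0(|a|+\lambda\|a\|_\infty)$. Adding the summands one at a time, we bound the expectation by $\psi(0)+C|a|^2w/\sigma$. ∎

The increments that arise from the quadratic process have the form $yX$, where $y$ depends on $X$. They are not log-concave. The next lemma shows that, for $\psi$, they nevertheless act like a multiple of $G$. The average over $r$ in (4.3) is needed here to absorb the randomness of $y^2$.

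**Lemma 4.3.** *Let $y$ be a nondecreasing function of a linear functional of $X$, with $|y|\le L$ and $L\ge1$. Put $Y=yX-\mathbb EyX$. If $0<\eta\le1/2$, $\delta\le\eta^3w$ and $\sigma\ge CL\lambda/\eta^2$, then for every $x$,*
$$|\mathbb E\psi(x+Y)-P_{\mathbb Ey^2}\psi(x)|\le CL^4\eta w/\sigma .$$

**Proof.** Write $\mathcal E=L^4\eta w/\sigma$ and $J=\lceil\eta^{-3}\rceil$. The quantiles of the functional divide $\mathbb R^n$ into slabs $\Omega_1,\dots,\Omega_J$ of probability $1/J$. Conditioned on $\Omega_j$, the vector $X$ is log-concave, with mean $m_j$ and covariance $\Sigma_j$.

Put $b=C\log J$, so that $b^3\le C/\eta$. The $\psi_1$ estimate for linear functionals and (2.2), applied with $\chi=J\mathbf 1_{\Omega_j}$, give
$$|m_j|\le b,\qquad\Sigma_j\le b^2I,\qquad\|\Sigma_j-I\|_{HS}\le C\sqrt J .$$

Let $y_j$ and $\omega_j$ be the infimum and the oscillation of $y$ on $\Omega_j$. By monotonicity, $\sum\omega_j\le2L$. Set $\tilde y=y_j$ on $\Omega_j$, and let $\tilde Y=\tilde yX-\mathbb E\tilde yX$ and $U=Y-\tilde Y$.

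*The step function.* On $\Omega_j$ we have $\tilde Y=v_j+y_j(X-m_j)$, where the vectors $v_j$ satisfy $|v_j|\le2Lb$ and $\sum v_j=0$. Apply in turn Lemma 4.1, the Hilbert–Schmidt bound in (4.2), and Taylor's formula with (4.1). This yields
$$\mathbb E\big(\psi(x+\tilde Y)\mid\Omega_j\big)=P_{y_j^2}\psi(x)+\langle\nabla P_{y_j^2}\psi(x),v_j\rangle+O\Big(\frac{L^3b^3\lambda w}{\sigma^2}+\frac{L^2(\sqrt J+b^2)\delta}\sigma\Big).$$
The error is $O(\mathcal E)$.

By (4.3), $\partial_aP_a\psi=\sigma^{-2}(P_{3\sigma^2+a}f-P_{2\sigma^2+a}f)$. Hence
$$|\nabla P_a\psi-\nabla\psi|\le2a\delta/\sigma^2,\qquad|\partial_a^2P_a\psi|\le w/\sigma^3 .$$
Now average over $j$. Since $\sum v_j=0$, the gradient terms contribute $O(L^3b\delta/\sigma^2)$. The average of $P_{y_j^2}\psi$ is $P_{\mathbb E\tilde y^2}\psi+O(L^4w/\sigma^3)$. The same argument applies to $q\tilde y$, so
$$\mathbb E\psi(x+q\tilde Y)=P_{q^2\mathbb E\tilde y^2}\psi(x)+O(\mathcal E)\qquad(1/2\le q\le2).\tag{4.5}$$

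*The remainder.* Let $|q|\le1/\eta$, and let $\varepsilon$ be an independent random sign. The function $a\mapsto\psi(x+aX)+\psi(x-aX)$ increases with $|a|$. Together with symmetrization, this gives
$$\mathbb E\psi(x+qU)\le\frac1J\sum_j\mathbb E\big(\psi(x+2q\omega_j\varepsilon X)\mid\Omega_j\big).$$
Apply Lemma 4.1 to the centered part of each term and Taylor's formula to its mean. The linear terms vanish on averaging over $\varepsilon$. Thus
$$0\le\mathbb E\psi(x+qU)-\psi(x)\le C\frac{q^2b^2w}{J\sigma}\sum_j\omega_j^2\le CL^2\frac w\sigma.\tag{4.6}$$

*Conclusion.* The functional $D(Z)=\mathbb E\psi(x+Z)-\psi(x)$ is convex. Therefore
$$D(Y)\le(1-\eta)D\Big(\frac{\tilde Y}{1-\eta}\Big)+\eta D\Big(\frac U\eta\Big),\qquad D\big((1-\eta)\tilde Y\big)\le(1-\eta)D(Y)+\eta D\Big(-\frac{1-\eta}\eta U\Big).$$
Insert (4.5) and (4.6). The lemma follows because $a\mapsto P_a\psi(x)$ is $(w/\sigma)$-Lipschitz and $|\mathbb E\tilde y^2-\mathbb Ey^2|\le4L^2/J$. ∎

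## 5. Proofs of the main results

### 5.1. Proof of Theorem 1.4

As a function of $(X_1,\dots,X_N)$, the supremum $[S_N]_T$ has gradient at most $2d\sup_T(\sum_i z_{i,t}^2)^{1/2}$. The moment estimate thus follows from (2.1) and Theorem 1.7. The bound with $\Lambda$ in the minimum follows from Proposition 3.2 and Lemma 2.1.

It remains to show, for $d=1$, that
$$\big|\mathbb E[S_N]_T-\sqrt N\,\mathbb E[W_\mu]_T\big|\le C\big(\sqrt{Nk}\,(k/N)^{1/200}+\Lambda^2\big).\tag{5.1}$$
By approximation we may assume that $T$ is finite.

We use Lindeberg's replacement method with a soft maximum, as in [7, 9]. It cannot simply be applied to a net, because a small neighbourhood of one point may carry most of the width of $T$. Each such neighbourhood is instead retained through its smoothed support function.

Put $\kappa=(k/N)^{1/120}$. If $\kappa$ exceeds a small absolute constant, then $N\le Ck$, and (5.1) follows from Theorem 1.7 and Lemma 2.1. Otherwise set
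$$\eta=\kappa^2,\quad\delta=\kappa^6,\quad\sigma=\kappa\sqrt N,\quad\beta=\kappa^{47},\quad w=2\ell,\quad L=\frac{122}{c_1}\log\frac1\kappa .$$
Then $w\ge1$, $w/\sigma\le2\kappa^{59}$, $\sigma\ge\kappa^{-59}\lambda$ and $N\kappa^{61}=\kappa\sqrt{Nk}$. Since $L^6\kappa\le C(k/N)^{1/200}$, it suffices to bound the left-hand side of (5.1) by $C(L^6N\kappa^{61}+\Lambda^2)$.

**Step 1: linearization.** By Sudakov's inequality, $T$ can be partitioned into at most $\exp(Ck/\delta^2)$ cells $T_a$, each within distance $\delta$ of a point $s_a\in T$. List every cell twice, once with each sign $\varepsilon_a=\pm1$. Define
$$f_a(x)=\max_{t\in T_a}\varepsilon_a\langle x,t-s_a\rangle,\qquad V=\bigcup_a\pm(T_a-s_a).$$
Then $d_2(V)\le\delta$, $\ell(V)\le w$ and $\Lambda(V)\le2\Lambda$. For every symmetric $A$,
$$\Big|[A]_T-\max_a\big(\varepsilon_a\langle As_a,s_a\rangle+f_a(2As_a)\big)\Big|\le[A]_V .$$

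By Lemma 2.1, $\sqrt N\,\mathbb E[W_\mu]_V\le C\delta\sqrt N\ell$. To bound $[S_N]_V$, write $z^2=\min\{z^2,L^2\delta^2\}+(z^2-L^2\delta^2)_+$. The first function is $2L\delta$-Lipschitz. Symmetrization, contraction and Corollary 4.2 bound its contribution by $CL\delta\sqrt N\ell$; here we use $N\ge\lambda^2$. By Corollary 3.1 and (3.1), the second contributes at most $C(\Lambda^2+Ne^{-c_1L})$. All these errors are of the required size.

Let $\bar z_a$ be $z_{s_a}$ clipped to $[-L,L]$. Define
$$\xi_a=\varepsilon_a(\bar z_a^2-\mathbb E\bar z_a^2),\qquad Y_a=2(\bar z_aX-\mathbb E\bar z_aX),\qquad\xi'_a=\varepsilon_a\langle W_\mu s_a,s_a\rangle,\qquad Y'_a=2W_\mu s_a .$$
Without clipping, the sum of $N$ copies of $(\xi_a,Y_a)$ would be $(\varepsilon_a\langle S_Ns_a,s_a\rangle,2S_Ns_a)$. For $s=s_a$ and $t\in T_a$, clipping changes an uncentered summand by at most
$$(z_s^2+2|z_s||z_t-z_s|)\mathbf 1_{\{|z_s|>L\}}.$$
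By Corollary 3.1 and (3.1), its total effect on the expected maximum is $O(\Lambda^2+Ne^{-c_1L})$.

We are left with comparing the expectations of $\max_a(\alpha_a+f_a(x_a))$ in two cases. In the first, $(\alpha_a,x_a)_a$ is a sum of $N$ independent copies of $(\xi_a,Y_a)_a$. In the second, it is a sum of $N$ independent copies of $(\xi'_a,Y'_a)_a$.

**Step 2: smoothing.** Let $\psi_a$ be obtained from $f_a$ by (4.3). Replace the maximum by
$$F=\beta^{-1}\log\sum_a\exp\big(\beta(\alpha_a+\psi_a(x_a))\big).$$
The change is at most $C(\sigma w+k/(\delta^2\beta))\le CN\kappa^{61}$.

We exchange the $N$ summands one at a time. It suffices to prove that each exchange changes $\mathbb EF$ by at most $CL^6\kappa^{61}$.

**Step 3: one exchange.** Condition on the other summands, and denote their sum by $(\alpha_a,x_a)_a$. Adding $(\xi_a,Y_a)_a$ changes $F$ by
$$\beta^{-1}\log\sum_ap_ae^{\beta\Delta_a},\qquad\Delta_a=\xi_a+\psi_a(x_a+Y_a)-\psi_a(x_a),$$
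where $(p_a)$ is a fixed probability vector. Put $g_a=\nabla\psi_a(x_a)$ and write
$$\Delta_a=\xi_a+\langle g_a,Y_a\rangle+R_a .$$
By convexity, $R_a\ge0$. Define $\Delta'_a$ and $R'_a$ in the same way from the Gaussian summand.

*Means.* Lemma 4.3, applied with $y=2\bar z_a$, gives
$$\mathbb E\Delta_a=P_{4\mathbb E\bar z_a^2}\psi_a(x_a)-\psi_a(x_a)+O(L^4\kappa^{61}).$$
The covariance of $Y'_a$ is $4(\mathbb Ez_{s_a}^2X\otimes X-s_a\otimes s_a)$. By (2.2), its Hilbert–Schmidt distance from $4|s_a|^2I$ is at most $C$. Using (4.2) and (3.1), we obtain the same formula for $\mathbb E\Delta'_a$. Thus
$$|\mathbb E\Delta_a-\mathbb E\Delta'_a|\le CL^4\kappa^{61},\qquad\mathbb ER_a+\mathbb ER'_a\le CL^4\kappa^{59}.\tag{5.2}$$

*Tails.* The variable $\xi_a+\langle g_a,Y_a\rangle$ has $\psi_1$ norm at most $CL^2$. Put $x'=x_a-2\mathbb E\bar z_aX$, and note that $|x'-x_a|\le2$. By convexity,
$$\psi_a(x_a+Y_a)\le\max_\pm\psi_a(x'\pm2LX).$$
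Each variable $\psi_a(x'\pm2LX)-\psi_a(x')$ is a $2L\delta$-Lipschitz function of $X$, and its mean lies in $[0,C]$ by Lemma 4.1. Since $R_a\ge0$, it follows from (2.1) that
$$\|R_a\|_{\psi_1}+\|\Delta_a\|_{\psi_1}\le CL^2.\tag{5.3}$$
The same bound holds for $R'_a$ and $\Delta'_a$ by Gaussian concentration. Combining (5.2) and (5.3) with $\mathbb ER^2\le(\mathbb ER)^{1/2}(\mathbb ER^3)^{1/2}$ gives
$$\|R_a\|_{L_2}+\|R'_a\|_{L_2}\le CL^3\kappa^{14}.$$

*Second moments.* Let $B_a=\varepsilon_as_a\otimes s_a+s_a\otimes g_a+g_a\otimes s_a$. Then $\Delta'_a-R'_a=\operatorname{tr}(W_\mu B_a)$. By (3.1), $\Delta_a-R_a$ is within $C\kappa^{61}$, in $L_2$, of $\operatorname{tr}((X\otimes X-I)B_a)$. These two families of traces have the same covariances. Hence, for all $a,b$,
$$|\mathbb E\Delta_a\Delta_b-\mathbb E\Delta'_a\Delta'_b|\le CL^5\kappa^{14}.\tag{5.4}$$

*Expansion.* Let $K(u)=\log\sum_ap_ae^{u\Delta_a}$ and $\bar\Delta=\sum_ap_a\Delta_a$. The derivative $K'''(u)$ is a third central moment with respect to the tilted weights. Jensen's inequality in the denominator gives
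$$|K'''(u)|\le8\sum_ap_a|\Delta_a|^3e^{u(\Delta_a-\bar\Delta)}.$$
Since $\beta L^2$ is small, (5.3) implies that $\mathbb E|K'''(u)|\le CL^6$ for $0\le u\le\beta$. Therefore
$$\beta^{-1}\mathbb EK(\beta)=\sum_ap_a\mathbb E\Delta_a+\frac\beta2\Big(\sum_ap_a\mathbb E\Delta_a^2-\sum_{a,b}p_ap_b\,\mathbb E\Delta_a\Delta_b\Big)+O(\beta^2L^6).$$
The same expansion holds for $\Delta'$. By (5.2) and (5.4), the two expressions differ by at most
$$CL^6(\kappa^{61}+\beta\kappa^{14}+\beta^2)\le CL^6\kappa^{61}.$$
This proves (5.1). ∎

### 5.2. Proofs of Theorem 1.5 and Corollary 1.6

**Proof of Theorem 1.5.** Consider the fourth cumulant of $X$, which is the symmetric tensor
$$\mathcal K_{ijlm}=\mathbb Ex_ix_jx_lx_m-\delta_{ij}\delta_{lm}-\delta_{il}\delta_{jm}-\delta_{im}\delta_{jl},$$
where the $x_i$ are the coordinates of $X$. We first show that
$$\|\mathcal K(e,\cdot,\cdot,\cdot)\|_{HS}\le C\qquad\text{for }|e|=1.\tag{5.5}$$
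This is a case of the cumulant bounds in [4], and we include a short derivation.

Let $B$ be a symmetric $3$-tensor with matrix slices $B_j$, and put $P(x)=B(x,x,x)-3\sum_jx_j\operatorname{tr}B_j$. Then
$$\langle\mathcal K,e\otimes B\rangle=\mathbb E\langle X,e\rangle P(X),\qquad\partial_jP(x)=3(\langle B_jx,x\rangle-\operatorname{tr}B_j).$$
The Poincaré inequality and (2.2) give $\operatorname{Var}P(X)\le C\|B\|_{HS}^2$, and (5.5) follows by the Cauchy–Schwarz inequality.

On the space of symmetric matrices, the covariance operator of $X\otimes X$ is $2\,\mathrm{Id}+\mathcal K$. Let $(A_p)$ be an orthonormal eigenbasis of $\mathcal K$, with eigenvalues $\nu_p\ge-2$. Using the same independent standard Gaussians $g_p$ in both sums, set
$$W_\mu=\sum_p\sqrt{2+\nu_p}\,g_pA_p,\qquad W=\sqrt2\sum_pg_pA_p .$$
We have $|\sqrt{2+\nu_p}-\sqrt2|\le|\nu_p|$. Also, $\mathcal K=\sum\nu_pA_p\otimes A_p$, so for $|e|=1$,
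$$\sum_p\nu_p^2|A_pe|^2=\|\mathcal K(e,\cdot,\cdot,\cdot)\|_{HS}^2\le C .$$
The noncommutative Khintchine inequality [22] states that $\mathbb E\|\sum g_pM_p\|\le\sqrt{2\log(2n)}\,\|\sum M_p^2\|^{1/2}$ for symmetric matrices $M_p$. Applying it to $W_\mu-W$ completes the proof. ∎

**Proof of Corollary 1.6.** Since $\Lambda\ge\ell$, (1.1) implies that $k=(1+o(1))(\ell/d)^2$, that $k/N\to0$, and that $\Lambda=o(d\sqrt N)$. Theorems 1.4 and 1.5 now give
$$\big\|\sqrt NQ_N(T)-\mathbb E[W]_T\big\|_{L_2}=o(d\ell).$$
Both assertions follow from Lemma 2.1. ∎

### 5.3. The two conditions

Let $T=\{\pm e_1,\dots,\pm e_n\}$, and let $X$ have independent symmetric exponential coordinates. Then $\ell=(1+o(1))\sqrt{2\log n}$. The square of a coordinate has variance $5$, so
$$\mathbb E[W_\mu]_T=\sqrt5\,\ell,\qquad\mathbb E[W]_T=\sqrt2\,\ell .$$
The order $\sqrt{\log(en)}$ in Theorem 1.5 is therefore optimal. Taking $N$ large shows that both conclusions of Corollary 1.6 fail without the first condition in (1.1).

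The term $\Lambda^2/N$ is necessary for every $\mu$ and $T$, in the following sense. Let $N\ge m=\lceil\lambda^2\rceil$. Separate the $m$ largest coordinates of a unit vector $a$, and apply Corollary 4.2 to the others. This gives
$$\Lambda\le\mathbb E\sup_{t\in T}\Big(\sum_{i\le m}z_{i,t}^2\Big)^{1/2}+C\ell .$$
By Jensen's inequality, $\mathbb E[S_m]_T\le\mathbb E[S_N]_T$. Hence
$$\mathbb EQ_N(T)\ge\frac{c\Lambda^2-Cd^2k}N .$$
Suppose that the first condition in (1.1) holds and that $N\ge k$, but $\Lambda^2/(d\ell\sqrt N)\to\infty$. Then $\sqrt N\,\mathbb EQ_N(T)/\mathbb E[W]_T\to\infty$. This occurs for the exponential measure and $s$-sparse unit vectors when $N=\lceil k\rceil$, $s\to\infty$ and $n/s\to\infty$, because in that case $\Lambda^2\ge cs\log^2(en/s)$.
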